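# Sharp matchability thresholds for multiplex templates with channels of unknown quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy $m$-vertex template is hidden in an $n$-vertex background network, and both have $c$ channels. A channel may be positively correlated across the two networks, negatively correlated, or uncorrelated, and we are not told which. Pantazis, Sussman, Park, Li, Priebe and Lyzinski proved that the template can be recovered when the positive channels outnumber the negative ones by a wide enough margin. We replace their condition by one that is necessary and sufficient, with sharp constants, for an arbitrary list of channel correlations and polynomially many channels. No majority is needed. When half the channels have each sign, hiding the signs costs nothing for $c\ll m\log n$. For $c\gg m\log n$, the critical correlation decays as $c^{-1/4}$ instead of $c^{-1/2}$.

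***Keywords—*** multiplex networks, noisy subgraph recovery, matchability, sharp thresholds

## 1 Introduction and Background

A multiplex network records several kinds of relation, called channels, on one vertex set. When we search such a network for a noisy copy of a template, each channel may carry evidence. The quality of a channel is easy to measure once the template has been aligned, but the alignment is what we are trying to find.

Pantazis et al. [1], building on [2], studied this problem in their MS model, recalled below. There are $c_1$ channels with correlation $\varrho$, there are $c_2$ with correlation $-\varrho$, and the others are noise. Their estimator minimizes the total number of edge disagreements. Their main result [1, Theorem 1] takes $c\le n$ and $m\ge(\log n)^{1+\Omega(1)}$. It gives exact recovery with probability at least $1-4n^{-2}$, under a hypothesis that requires

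$$c_1>c_2\quad\text{and}\quad m\varrho^2(c_1-c_2)^2/c\ge C\log n \tag{1}$$

for a large constant $C$. They give no converse, and they leave open how the channels should be weighted.

More is known for one channel. Sharp thresholds for graphs of equal order are due to Cullina and Kiyavash [3] and Wu, Xu and Yu [4]. Huang, Song and Yang [5] found thresholds up to constants when only hidden subgraphs are correlated. Shiu, Cheng and Wang [6] found the sharp threshold for a noiseless template. Dai, Cullina and Kiyavash [7] treated Gaussian databases and planted matchings of unequal sizes. Unknown correlation structure has been studied in other problems: Lei, Zhang and Zhu [8] consider block models with unknown layer types, and Wang and Hu [9] consider Gaussian databases with unknown covariance.

Here we determine the thresholds when a template and the qualities of its channels must be learned together. Theorem 1 gives the general result. Corollaries 1 and 2 evaluate it in the model of [1, Theorem 1].

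**Notation:** We write $[n]=\{1,\dots,n\}$, $N=\binom m2$, and $N_F=\binom{|F|}2$ for $F\subseteq[m]$. Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$. The positive constants $C,\gamma$ may change from line to line.

### 1.1 Correlated multiplex templates

Fix $\kappa>0$, and let $a,b\in[\kappa,1-\kappa]$. Under a reference measure $Q$, let $H_1,\dots,H_c\sim\mathrm{ER}(m,a)$ and $G_1,\dots,G_c\sim\mathrm{ER}(n,b)$ be independent. Let $x_i(e)$ and $y_i(f)$ be the edge indicators of $H_i$ and $G_i$, standardized to mean zero and variance one. For an injection $\pi:[m]\to[n]$, put $z_i^\pi(e)=x_i(e)y_i(\pi e)$.

**Definition 1.1.** Given an injection $\pi^*$ and correlations $\rho=(\rho_1,\dots,\rho_c)$, the template $\mathbf H$ and background $\mathbf G$ have density

$$\prod_{i=1}^c\ \prod_{e\in\binom{[m]}2}\bigl(1+\rho_i z_i^{\pi^*}(e)\bigr) \tag{2}$$

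relative to $Q$, where the factors are assumed nonnegative. The injection $\pi^*$ is uniform. Independently, the entries of $\rho$ are put in uniformly random order. An estimator sees $\mathbf H,\mathbf G$ and knows $a$, $b$ and the *profile* $\mu=c^{-1}\sum_i\delta_{\rho_i}$. We write $\varrho=\max_i|\rho_i|$.

In the MS model, channel $i$ starts from its own $\mathrm{ER}(n,p)$ graph, with $p\le1/2$ fixed. The background flips each entry with probability $q_i$. The template takes the subgraph on the hidden vertices and flips each entry with probability $s_i$. For $p=1/2$ this is Definition 1.1 with $a=b=1/2$ and $\rho_i=(1-2s_i)(1-2q_i)$. Theorem 1 of [1] takes $s_i=s<1/2$ and $q_i\in\{q,1-q,1/2\}$, with $q<1/2$.

All parameters except $\kappa$ and $p$ may depend on $n$. We assume throughout that $m\le n$, that $c\le n^{O(1)}$, and that

$$\frac m{\log^2n}\to\infty,\qquad\text{or}\qquad \frac m{\log n}\to\infty\ \text{ and the nonzero }|\rho_i|\text{ are equal.} \tag{3}$$

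The second alternative contains the range of [1, Theorem 1].

## 2 A Matched Filter That Learns Its Channel Weights

Under $Q$, let $z,z_1,z_2,\dots$ be independent copies of one product $z_i^\pi(e)$. Define

$$L_t(z_1,\dots,z_t)=\int\prod_{j=1}^t(1+rz_j)\,\mu(dr),\qquad \Phi(t)=c\,\mathbb E_Q[L_t\log L_t]. \tag{4}$$

When $a=b=1/2$, $\Phi(t)/c$ is the Kullback–Leibler divergence of $\int\mathrm{Bin}(t,\frac{1+r}2)\,\mu(dr)$ from $\mathrm{Bin}(t,\frac12)$, an explicit sum of $t+1$ terms. The thresholds involve three numbers:

$$I=\Phi(N),\qquad \Delta=\Phi(N)-\Phi(N-m+1),\qquad \Gamma=\bigl(\sqrt{\log n}+\sqrt{\log m}\bigr)^2. \tag{5}$$

Thus $I$ is the evidence in the whole template, and $\Delta$ is the evidence added by its last vertex. With $\phi(w)=\mathbb E_Q[(1+wz)\log(1+wz)]$, Appendix A.1 shows that

$$I\ge cN\phi\Bigl(c^{-1}\sum_i\rho_i\Bigr),\qquad \Delta\ge 2I/m. \tag{6}$$

Our estimator treats the correlations as independent draws from $\mu$, an idea that goes back to Robbins [10].

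> **Algorithm 1**
>
> **1.** If $I>4m\log n$, independently redraw each template entry from $\mathrm{Bernoulli}(a)$ with a common probability. This scales $\rho$ down. Choose the probability so that the scaled profile has $I=4m\log n$, and use that profile below.
>
> **2.** Let $\hat\pi_0$ maximize $\Lambda(\pi)=\sum_i\log L_N(z_i^\pi)$.
>
> **3.** Let $\mathcal S$ be the set of injections that differ from $\hat\pi_0$ at no more than $m/\log^2n$ vertices. For distinct $\pi,\pi'\in\mathcal S$, let $F$ be the set on which they agree. Let $w_i^F$ be the posterior mean of $r\sim\mu$ computed from $(z_i^\pi(e))_{e\subseteq F}$, and put
> $$T_F(\pi)=\sum_i w_i^F\sum_{e:\,|e\cap F|=1}z_i^\pi(e).$$
> Say that $\pi$ *beats* $\pi'$ if $T_F(\pi)>T_F(\pi')$.
>
> **Output:** the member of $\mathcal S$ that beats all the others, or $\hat\pi_0$ if there is none.

Step 1 only simplifies the analysis. Step 3 uses a channel-weighted matching score, as suggested in [1, Remark 1], with the weights learned from the data.

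### 2.1 Matchability thresholds

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. In the setting above:*

1. *If $I\le(1-\varepsilon)m\log n$, every estimator matches $o(m)$ vertices correctly in expectation.*
2. *If $I\ge(1+\varepsilon)m\log n$, then whp $\hat\pi_0$ errs on at most $m/\log^2n$ vertices.*
3. *If $I\ge(1+\varepsilon)m\log n$ and $\Delta\ge(1+\varepsilon)\Gamma$, then whp Algorithm 1 outputs $\pi^*$.*
4. *If $m\le n/2$ and $\Delta\le(1-\varepsilon)\Gamma$, every estimator equals $\pi^*$ with probability $o(1)$.*

For $m\le n/2$, exact recovery therefore has the sharp threshold

$$\min\Bigl\{\frac I{m\log n},\ \frac\Delta\Gamma\Bigr\}=1.$$

Parts 2 and 3 hold for each fixed $\pi^*$ and each fixed order of the channels. The proof is in Appendices A.1–A.7.

For one channel and $m=n$, parts 1 and 2 give the threshold $n\varrho^2=4\log n$ of [4]. The quantity $\Gamma$ also appears in the unbalanced planted matching threshold of [7].

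### 2.2 MS model thresholds

For $p=1/2$ we have $\phi(w)\ge w^2/2$. Since $\Gamma\le4\log n$, Eq. (6) shows that $m(\sum_i\rho_i)^2/c\ge(8+\varepsilon)\log n$ is always sufficient. This covers (1), but it can be far from necessary.

In the two corollaries we take the model of [1, Theorem 1], with $m\le n/2$ and $d=c_1+c_2\ge1$. We call $\varrho_*$ *the threshold* if, for each fixed $\varepsilon>0$, exact recovery is possible whp when $\varrho\ge(1+\varepsilon)\varrho_*$, while every estimator fails whp when $\varrho\le(1-\varepsilon)\varrho_*$. The statements of this section are proved in Appendix A.8.

**Corollary 1.** *Let $p=1/2$.*

*(a) If $d\log(2ec/d)=o(m\log n)$, and in particular if $c=o(m\log n)$, then*
$$dm\varrho_*^2=\max\{4\log n,\ 2\Gamma\}.$$

*(b) If $d=o(c)$ and $d\log(c/d)\sim\tau m\log n$ for a constant $\tau>0$, then*
$$dm\varrho_*^2=\max\{4(1+\tau)\log n,\ 2\Gamma\}.$$

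*(c) If $c_1=c_2$ and $d^2/(cm\log n)\to\infty$, then*
$$d^2m^3\varrho_*^4=16\,c\log n.$$

For $p<1/2$, the edge density of a background channel carries information about its type.

**Corollary 2.** *Let $p<1/2$, and let $\varrho$ be the correlation coefficient in a channel with $q_i=q$. If $dm=o(n^2)$, as holds when $c\le n$ and $m=o(n)$, then $dm\varrho_*^2=\max\{4\log n,2\Gamma\}$.*

#### 2.2.1 No majority is needed

In case (a), the factor $(c_1-c_2)^2/c$ of (1) becomes $c_1+c_2$. A negative channel is worth as much as a positive one, and noise channels cost nothing. Case (b) gives the cost once the informative channels become hard to find.

#### 2.2.2 Diminishing returns

For any profile with $m\varrho\to0$, put $S_1=\sum_i\rho_i$ and $S_2=\sum_i\rho_i^2$. Then

$$I\sim\frac{m^2S_1^2}{4c}+\frac{m^4S_2^2}{16c},\qquad \Delta\sim\frac{mS_1^2}{2c}+\frac{m^3S_2^2}{4c}. \tag{7}$$

Condition (1) uses only the first term. The second term survives when the signs cancel, and it gives case (c). There $\Delta\sim4I/m$, so the problem passes directly from matching $o(m)$ vertices to matching all of them. In case (a), by contrast, there is a phase of almost exact recovery whenever $m\ge n^{3-2\sqrt2+\Omega(1)}$.

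## 3 Discussion

Two quantities decide matchability: the total evidence $I$ and the evidence $\Delta$ at one vertex. Both account for the cost of learning the channels.

Our results are statistical, and we do not give a polynomial-time algorithm. Unlike the estimator of [1], Algorithm 1 uses the profile and the densities, and we bound its failure probability only by $o(1)$. It would be useful to remove the dependence on the profile. We also leave open the exact recovery constant for $m$ very close to $n$, and the case of sparse or dependent channels.

## References

[1] K. Pantazis, D. L. Sussman, Y. Park, Z. Li, C. E. Priebe and V. Lyzinski. Multiplex graph matching matched filters. *Applied Network Science* 7, 2022. arXiv:1908.02572.

[2] D. L. Sussman, Y. Park, C. E. Priebe and V. Lyzinski. Matched filters for noisy induced subgraph detection. *IEEE Trans. Pattern Anal. Mach. Intell.* 42(11), 2020.

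[3] D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783.

[4] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory* 68(8), 2022.

[5] D. Huang, X. Song and P. Yang. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428.

[6] C. H. M. Shiu, H. V. Cheng and L. Wang. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173.

[7] O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

[8] J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

[9] R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.

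[10] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symposium*, 1951.

[11] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11(1), 1965.

[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[13] I. Csiszár and J. Körner. *Information Theory*, 2nd ed. Cambridge University Press, 2011.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Appendix

### A.1 Proof of Eq. (6) and estimates for one channel

Under $Q$, the variable $z$ is bounded and has mean zero and variance one. Hence $\phi$ is convex, $\phi(w)\ge\gamma w^2$, and $\phi(w)=w^2/2+O(|w|^3)$.

Let $\mathbb P_r$ make the $z_j$ independent with density $1+rz$, and write $\ell_r=\prod_{j\le t}(1+rz_j)$. Put $\bar{\mathbb P}=\int\mathbb P_r\,\mu(dr)$, so that $\sum_i\mathbb E_{\rho_i}=c\,\bar{\mathbb E}$. Let $\mu_t$ be the posterior of $r$ after $t$ samples, with mean $w_t$ and variance $v_t$. Write $\mu_t(g)=\int g\,d\mu_t$, and set

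$$J(t)=c\,\bar{\mathbb E}w_t^2,\qquad J_2(t)=c\,\bar{\mathbb E}v_t^2.$$

Since $L_{t+1}=L_t(1+w_tz_{t+1})$,

$$\Phi(t+1)-\Phi(t)=c\,\bar{\mathbb E}\phi(w_t). \tag{8}$$

As $w_t$ is a martingale, $J$ is nondecreasing and $\Phi$ is convex. This proves (6). It also gives $J(t)\le CI/(N-t)$ for $t<N$.

**Through Appendix A.7 we assume $I\le4m\log n$.** This holds in part 1 of the theorem by hypothesis, and in part 4 by (6). In parts 2 and 3 it holds after Step 1. If that step adds noise, then afterwards $I=4m\log n$ and $\Delta\ge8\log n\ge2\Gamma$, so the hypotheses still hold.

*Strong and weak channels.* Put $\omega=B\sqrt{\log n}/m$ for a large constant $B$. Call channel $i$ *strong* if $|\rho_i|>\omega$, and *weak* otherwise. Let $\bar\rho_i=\rho_i$ for strong channels and $\bar\rho_i=0$ for weak ones. Since $\bar{\mathbb E}[1/L_N]\le1$,

$$I\ge\sum_i\mathbb E_{\rho_i}\bigl[\log L_N-1+1/L_N\bigr].$$

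Each summand is nonnegative. Because $L_N\ge\ell_{\rho_i}/c$, a strong channel contributes at least $N\phi(\rho_i)-\log c-1\ge\gamma N\rho_i^2$. Therefore

$$\|\bar\rho\|^2=O(\log n/m),\qquad \varrho^2=O(\log n/m)=o(1). \tag{9}$$

*Posterior concentration.* For $r\in\operatorname{supp}\mu$, $N/2\le t\le2N$ and $x\ge\omega$, we claim that

$$\mathbb P_r(|w_t-r|>2x)\le e^{-\gamma Nx^2}\le(cn)^{-30}. \tag{10}$$

The one-sample Hellinger affinity of $\mathbb P_r$ and $\mathbb P_{r'}$ is at most $1-\gamma(r-r')^2$. Also $\mu_t(\{r'\})\le c\,\ell_{r'}/\ell_r$. Summing over at most $c$ atoms gives

$$\mathbb E_r\sqrt{\mu_t(\{r':|r'-r|>x\})}\le c^{3/2}e^{-\gamma Nx^2}.$$

If $|w_t-r|>2x$, this posterior mass exceeds $x$. Markov's inequality now gives (10), since a large $B$ absorbs the polynomial factors.

*Regularity of $J$.* For a function $g$ of $r$, which may depend on $z_1,\dots,z_t$, Bayes' rule gives

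$$\mu_{t+1}(g)-\mu_t(g)=\operatorname{Cov}_{\mu_t}(g,r)\,\frac{z_{t+1}}{1+w_tz_{t+1}}.$$

Under $\bar{\mathbb P}$, the fraction has conditional mean zero and variance $1+o(1)$. Taking $g=r$ gives $J(t+1)-J(t)=(1+o(1))J_2(t)$.

Now take $g=(r-w_t)^2$. Then $\mu_t(g)=v_t$ and $\mu_{t+1}(g)\ge v_{t+1}$. The covariance is at most $2\omega v_t+\mu_t(|r-w_t|>2\omega)$ in absolute value. By (10),

$$J_2(t+1)\le(1+C\omega^2)J_2(t)+n^{-20}\qquad(N/2\le t\le2N).$$

Let $h=\lfloor N/\log n\rfloor$, so that $h\omega^2=O(1)$. Iterate this bound from each starting point in $[N-2h,N-h)$ and average. This gives

$$J_2(t)\le CJ(N-h)/h+Cn^{-18}\qquad(|t-N|\le h).$$

Since $J(N-h)\le CI/h$, we obtain

$$J(N)=O(\log^2n/m),\qquad J_2(N)=O(\log^3n/m^3). \tag{11}$$

If $I\ge\gamma m\log n$, then $J(N)\ge\gamma\log n/m$ by (8). The same bound on $J_2$, together with (8) and $m=o(h)$, then yields

$$J(t)\sim J(N)\sim2\Delta/m\qquad\text{whenever }|t-N|=o(N/\log n). \tag{12}$$

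### A.2 Concentration at the true alignment

In Appendices A.2–A.4, fix $\rho$ and take $\pi^*$ to be the identity. For $F\subseteq[m]$, put $k=m-|F|$ and

$$\Lambda_F=\sum_i\log L_{N_F}\bigl((z_i^{\pi^*}(e))_{e\subseteq F}\bigr).$$

This has mean $\Phi(N_F)$. The vector $w^F$ is computed from the same samples.

Call $Y$ *tame* if $\mathbb P(|Y|>x)\le e^{-x/C}$ for all $x\ge C\log n$. For independent tame $Y_1,\dots,Y_c$, fixed $A$, and $|\lambda|\le A/\log n$,

$$\log\mathbb E e^{\lambda\sum_i(Y_i-\mathbb EY_i)}\le C_A\lambda^2\sum_i\operatorname{Var}Y_i+o(1). \tag{13}$$

To see this, use $e^u\le1+u+u^2e^{|u|}$ and split each expectation where $|Y_i|$ is a large multiple of $\log n$. The tail contributes $o(1/c)$.

**Lemma 1.** *Fix $\delta>0$. Whp $\Lambda(\pi^*)=I+o(m\log n)$, and $\Lambda_F\le(1-k/m)I+o(m\log n)$ for all $F$ with $k\ge\delta m$.*

*Proof.* Removing one sample changes $\log L_t$ by at most $C|w_{t-1}|$, where $w_{t-1}$ is computed from the other samples. The Efron–Stein inequality gives

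$$\sum_i\operatorname{Var}_{\rho_i}(\log L_t)\le CtJ(t).$$

At $t=N$ this is $O(m\log^2n)$ by (11), so Chebyshev's inequality proves the first claim. At $t=N_F$ it is $O(m\log n)$, because $J(t)\le CI/(\delta N)$.

Fix $\eta>0$, and write $\log L_t=\log\ell_{\bar\rho_i}+Y_i$ in channel $i$. By (9) and Hoeffding's inequality, $\sum_i\log\ell_{\bar\rho_i}$ is sub-Gaussian about its mean, with variance proxy $O(m\log n)$. It exceeds its mean by $\eta m\log n$ with probability at most $e^{-\gamma\eta^2m\log n}$. It also follows that $\sum_i\operatorname{Var}Y_i=O(m\log n)$.

Each $Y_i$ is tame, for any $t\le N$. Indeed, $L_t/\ell_{\rho_i}$ is at least $1/c$ and has mean one. In a weak channel, $\log\ell_{\rho_i}$ has mean and sub-Gaussian variance proxy $O(\log n)$.

By (13) with $\lambda=1/(\eta\log n)$, the sum $\sum_iY_i$ exceeds its mean by $\eta m\log n$ with probability at most $e^{-m+o(m)}$. Take a union bound over the $2^m$ sets, and use $\Phi(N_F)\le(N_F/N)I\le(1-k/m)I$. ∎

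**Lemma 2.** *Suppose $I\ge m\log n$. There is a constant $\delta>0$ such that whp $\Lambda(\pi^*)-\Lambda_F\ge1.1\,k\log n$ for all $F$ with $m/\log^2n<k\le\delta m$.*

*Proof.* For $\delta\le0.1$, convexity shows that the mean $D=I-\Phi(N_F)$ is at least $(2-\delta)kI/m\ge1.9\,k\log n$. List the pairs inside $F$ first. With $g_t=w_t-\bar\rho_i$, channel $i$ contributes

$$\sum_{t=N_F}^{N-1}\log(1+\bar\rho_iz_{t+1})+Y_i,\qquad Y_i=\sum_{t=N_F}^{N-1}\log\Bigl(1+\frac{g_tz_{t+1}}{1+\bar\rho_iz_{t+1}}\Bigr).$$

Each sum has at most $km$ terms. By Hoeffding's inequality and (9), the total of the first sums falls $0.1D$ below its mean with probability at most $e^{-\gamma k\log n}$.

The variable $Y_i$ is a difference of two of the tame variables in the previous proof, so it is tame. Form $Y_i'$ by deleting the terms with $|g_t|>3\omega$. Each remaining term is $O(|g_t|)$ and has conditional mean $O(\omega|g_t|)$. Separating the martingale part from the conditional means gives

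$$\sum_i\mathbb EY_i'^2\le C(1+km\omega^2)\sum_{i,t}\mathbb E_{\rho_i}g_t^2\le C(1+km\omega^2)D,$$

where the last step uses (8) and (9). By (10) and Azuma's inequality, outside an event of probability $(cn)^{-20}$ we have $Y_i=Y_i'$ and $|Y_i|\le C\sqrt{k/m}\,\log n$.

Put $\beta=\log(em/k)=O(\log\log n)$ and $\lambda=6\beta/\log n$. The constants above do not depend on $\delta$. For small $\delta$, we therefore have $\lambda|Y_i|\le1$ outside the exceptional event. By tameness and Cauchy–Schwarz, that event contributes $o(1/c)$ to $\mathbb E[Y_i^2e^{\lambda|Y_i|}]$. Hence, again for small $\delta$,

$$\log\mathbb Ee^{-\lambda\sum_i(Y_i-\mathbb EY_i)}\le C\lambda^2(1+km\omega^2)D+o(1)\le0.1\lambda D+o(1).$$

So $\sum_iY_i$ falls $0.3D$ below its mean with probability at most $2e^{-0.2\lambda D}\le2e^{-2k\beta}$. There are at most $e^{k\beta}$ sets for each $k$, and $\sum_{k=1}^m(k/em)^k\to0$. Finally, $0.6D\ge1.1\,k\log n$. ∎

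**Lemma 3.** *Suppose $I\ge\gamma m\log n$, and write $J=J(N)$. Whp, both $\|w^F\|^2$ and $\langle w^F,\rho\rangle$ equal $(1+o(1))J$, uniformly over $F$ with $k\le2m/\log^2n$.*

*Proof.* Both have mean $J(N_F)\sim J$, by (12). With $g=w^F-\bar\rho$,

$$\|w^F\|^2=\|g\|^2+2\langle\bar\rho,g\rangle+\|\bar\rho\|^2,\qquad \langle w^F,\rho\rangle=\langle\rho-\bar\rho,g\rangle+\langle\bar\rho,g\rangle+\|\bar\rho\|^2.$$

Fix a small $\eta>0$. By (10), the independent variables $g_i$ have sub-Gaussian norm $O(\omega)$. So $\langle\bar\rho,g\rangle$ deviates from its mean by $\eta J$ with probability at most $2e^{-\gamma\eta^2m}$, by (9).

Also by (10), the variables $Ng_i^2$ and $N(\rho_i-\bar\rho_i)g_i$ are tame. Their variances sum to $O(NJ\log n)$, since $\mathbb E\|g\|^2=O(J)$. Apply (13) with $\lambda=\pm\gamma\eta/\log n$. It shows that $\|g\|^2$ and $\langle\rho-\bar\rho,g\rangle$ deviate by $\eta J$ with probability $O(e^{-\gamma\eta^2m})$. There are only $e^{o(m)}$ sets $F$. ∎

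### A.3 False alignments

Let $F(\pi)$ be the set on which $\pi$ agrees with $\pi^*$. We use the decomposition of vertex pairs into paths and cycles, as in [3, 4, 5].

**Lemma 4.** *Whp, uniformly over $F$ with $k>m/\log^2n$,*

$$\sum_{\pi:F(\pi)=F}e^{\Lambda(\pi)-\Lambda_F}\le n^{(1+o(1))k}.$$

*Proof.* For each such $k$ there are $n^{o(k)}$ sets $F$, and each has at most $n^k$ injections. By Markov's inequality, it suffices to show that $\log\mathbb Ee^{\Lambda(\pi)-\Lambda_F}\le o(k\log n)$ uniformly.

Put $t=N_F$. Channel $i$ contributes the factor $\int\prod_{e\not\subseteq F}(1+rz_i^\pi(e))\,\mu_t(dr)$, whose integrand is independent of $\mu_t$. Expand the product. The term indexed by a set $S$ of pairs has mean $(r\rho_i)^{|S|}$ if $\pi(S)=S$, and mean zero otherwise. The product thus has mean

$$\prod_O\bigl(1+(r\rho_i)^{|O|}\bigr)\le\exp\bigl(n_1r\rho_i+kmr^2\rho_i^2\bigr). \tag{14}$$

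Here $O$ ranges over the cycles of $\pi$ on pairs not contained in $F$, and $n_1\le k$ counts the cycles of length one.

By (9), $\sum_i|\bar\rho_i|\le\|\bar\rho\|^2/\omega=O(\sqrt{\log n})$. So the strong channels contribute at most

$$\sum_i\bigl(k\varrho|\bar\rho_i|+km\varrho^2\bar\rho_i^2\bigr)=o(k\log n) \tag{15}$$

to the logarithm. Channels with $\rho_i=0$ contribute nothing.

If some weak channel has $\rho_i\ne0$, then either alternative in (3) gives $\varrho^2\log n\to0$. The exponent in (14) is then $o(1)$ for every weak channel, and such a channel contributes at most

$$n_1\rho_i\,\mathbb E_{\rho_i}w_t+Ckm\rho_i^2\,\mathbb E_{\rho_i}\mu_t(r^2).$$

Summing this over all channels, instead of only the weak ones, changes the total by $o(k\log n)$, by (15). The full sum is $n_1J(t)+Ckm\,c\,\bar{\mathbb E}[\mu_t(r^2)^2]$. Both terms increase with $t$, being second moments of martingales. The sum is therefore at most

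$$kJ(N)+Ckm\bigl(J_2(N)+\varrho^2J(N)\bigr),$$

which is $o(k\log n)$ by (11). ∎

### A.4 Proof of Theorem 1, parts 2 and 3

Take $\delta$ from Lemma 2. Whp, every $\pi$ with $k\ge\delta m$ errors satisfies

$$\Lambda(\pi)\le(1-k/m)I+k\log n+o(m\log n)<\Lambda(\pi^*),$$

by Lemmas 1 and 4. For $m/\log^2n<k\le\delta m$, Lemmas 2 and 4 give $\Lambda(\pi)<\Lambda(\pi^*)$. This proves part 2 and shows that $\pi^*\in\mathcal S$ whp.

For part 3, it remains to show that $\pi^*$ beats every $\pi$ with $1\le k\le2m/\log^2n$ errors. We bound the true and false scores jointly, as in random coding [11] and planted matching [7].

Put $\tilde m=\max\{m,n^{1/6}\}$ and

$$\theta=\frac{\sqrt{\log\tilde m}}{\sqrt{\log\tilde m}+\sqrt{\log n}}\in[\tfrac14,\tfrac12].$$

By (6), $\Delta\ge(1+\varepsilon)\max\{\Gamma,2\log n\}$. Since $(1+6^{-1/2})^2<2$, it follows that

$$\theta^2\Delta\ge(1+\varepsilon)\log\tilde m,\qquad(1-\theta)^2\Delta\ge(1+\varepsilon)\log n.$$

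Fix $\pi$ and $F=F(\pi)$. Condition on entries inside $F$ for which $w=w^F$ satisfies the conclusion of Lemma 3. Put $\sigma^2=k(m-k)J(N)=(2+o(1))k\Delta$. For $0\le\alpha\le1$, we claim that

$$\log\mathbb Ee^{\alpha T_F(\pi)-\theta T_F(\pi^*)}\le\sigma^2\Bigl(\frac{\alpha^2+\theta^2}2-\theta+o(1)\Bigr). \tag{16}$$

In channel $i$ the exponent is $\sum_e\lambda_ex_i(e)$, where $\lambda_e=w_i(\alpha y_i(\pi e)-\theta y_i(e))$. Given the background, the $x_i(e)$ are independent, with mean $\rho_iy_i(e)$ and variance $1+O(\varrho)$. The conditional log moment is therefore

$$\sum_e\bigl(\rho_i\lambda_ey_i(e)+\lambda_e^2/2\bigr)+O(km\varrho w_i^2).$$

Since $\pi e\ne e$ for these pairs, the sum has mean

$$k(m-k)\bigl(-\theta w_i\rho_i+(\alpha^2+\theta^2)w_i^2/2\bigr).$$

It depends on at most $2km$ independent background entries, and each changes it by $O(\varrho|w_i|)$. By the bounded differences inequality, averaging over those entries adds $O(km\varrho^2w_i^2)$ to the log moment. Summing over $i$ proves (16).

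Taking $\alpha=0$ in (16) gives

$$\mathbb P\bigl(T_F(\pi^*)\le(1-\theta)\sigma^2\bigr)\le e^{-(\theta^2-o(1))\sigma^2/2}\le\tilde m^{-(1+\varepsilon/2)k}.$$

Next take $\alpha=1-\theta$. On the event $T_F(\pi)\ge T_F(\pi^*)>(1-\theta)\sigma^2$, the exponent in (16) is at least $(1-2\theta)(1-\theta)\sigma^2$. That event therefore has probability at most

$$e^{-(\theta^2+(1-\theta)^2-o(1))\sigma^2/2}\le(\tilde mn)^{-(1+\varepsilon/2)k}.$$

Sum the first bound over at most $m^k$ sets, and the second over at most $(mn)^k$ injections. The total is at most $2\sum_{k\ge1}\tilde m^{-\varepsilon k/2}=o(1)$. ∎

### A.5 Shuffled and independent correlations

For the lower bounds, $\pi^*$ and the order of $\rho$ are random again. Let $\tilde L_t$ be the joint density of $t$ samples from each channel when the correlations are shuffled. Each channel has marginal law $\bar{\mathbb P}$. Hence

$$\mathbb E\log\tilde L_t=\Phi(t)+K_t,$$

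where $K_t\ge0$ is the divergence of the joint law from $\bar{\mathbb P}^{\otimes c}$. Han and Niles-Weed [12] study such comparisons in general. We need only the elementary bound

$$K_t=O(\sqrt m\log^{3/2}n)=o(m\log n)\qquad(t\le2N). \tag{17}$$

To prove it, apply the chain rule over channels. By convexity, revealing the correlations of the earlier channels can only increase each term. When $j$ channels remain, the next one then has density equal to the average of $\ell_r$ over $j$ correlations sampled without replacement. Its expected $\chi^2$-divergence from $\bar{\mathbb P}$, which bounds its expected Kullback–Leibler divergence, is at most

$$\frac1j\,\mathbb E_Q\frac{\int\ell_r^2\,\mu(dr)}{L_t}\le\frac1j\,\mathbb E_Q\max_{|r|\le\varrho}\ell_r\le\frac1j\Bigl(1+\int_{-\varrho}^{\varrho}\mathbb E_Q|\partial_r\ell_r|\,dr\Bigr).$$

Now $\mathbb E_Q|\partial_r\ell_r|=\mathbb E_r\bigl|\sum_{l\le t}z_l/(1+rz_l)\bigr|\le C\sqrt t$. Summing over $j$ and using (9) proves (17).

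### A.6 Proof of Theorem 1, part 1

The posterior of $\pi^*$ is $\tilde L(\pi)/Z$, where $\tilde L(\pi)=\tilde L_N(z^\pi)$ and $Z=\sum_\pi\tilde L(\pi)$. Dividing $Z$ by the number of injections gives the density of the data relative to $Q$. This density is below $e^{-m}$ with probability at most $e^{-m}$. There are at least $(n/e)^m$ injections, so $Z\ge n^{m-o(m)}$ whp.

Fix $0<\delta<\varepsilon/2$ and $\eta=\varepsilon\delta/2$. Call $\pi$ *typical* if

$$\log\tilde L(\pi)\le\min\{\Lambda(\pi),I\}+\eta m\log n.$$

The negative part of a log-likelihood ratio has mean at most $1/e$, so $\mathbb E|\log\tilde L(\pi^*)-\Lambda(\pi^*)|\le K_N+1$. By (17) and Lemma 1, $\pi^*$ is typical whp. So is a posterior sample $\pi'$, since it has the same joint law with the data.

The typical injections with at most $\delta m$ errors have total weight at most

$$2^mn^{\delta m}e^{I+\eta m\log n}\le n^{(1-\varepsilon/4+o(1))m}.$$

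By Lemmas 1 and 4, whp those with $\delta m<k\le(1-\delta)m$ errors have total weight at most

$$2^m\max_k n^{(1-\varepsilon)(m-k)+k+\eta m+o(m)}\le n^{(1-\varepsilon\delta/2+o(1))m}.$$

Both bounds are $o(Z)$. As $\delta$ is arbitrary, $\mathbb E|F(\pi')|=o(m)$.

Let $p_{uv}$ be the posterior probability that $\pi^*(u)=v$. Then $\mathbb E\sum_{u,v}p_{uv}^2=\mathbb E|F(\pi')|$. For any estimator $\hat\pi$, Cauchy–Schwarz gives

$$\mathbb E|F(\hat\pi)|=\mathbb E\sum_up_{u\hat\pi(u)}\le\Bigl(m\,\mathbb E\sum_{u,v}p_{uv}^2\Bigr)^{1/2}=o(m).\qquad∎$$

### A.7 Proof of Theorem 1, part 4

We weaken the signal at one random vertex, adapting the change-of-channel proof of the sphere-packing bound [13]. The change will be undetectable, but it will make that vertex impossible to match.

By part 1 and passage to subsequences, we may assume $I>(1-\varepsilon)m\log n$. Then (6) gives $\Gamma>2\log n$, so $m\ge n^{1/6}$.

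Let $U$ be a fixed set of $\lfloor m/\log^2n\rfloor$ template vertices. Put $F=[m]\setminus U$, and let $w=w^F$ be computed along $\pi^*$. By (12), $J(N)=O(\log n/m)$. By Lemma 3, whp

$$m\|w\|^2/2\le(1-\varepsilon/2)\Gamma. \tag{18}$$

*The remaining data barely improve the weights.* Let $\tilde w=\mathbb E[\rho\mid\mathbf H,\mathbf G,\pi^*]$. Add $h'=\lfloor N/\log^2n\rfloor$ fresh samples to every channel, one at a time. By the chain rule and Jensen's inequality, each new sample in channel $i$ adds at least $\mathbb E\phi(\tilde w_i)$ to the divergence from $Q$. Hence

$$h'\sum_i\mathbb E\phi(\tilde w_i)\le\Phi(N+h')-\Phi(N)+K_{N+h'}.$$

By (12), (17) and $m\ge n^{1/6}$, this gives $\mathbb E\|\tilde w\|^2\le(1+o(1))J(N)$. Also $\mathbb E\langle\tilde w,w\rangle=\mathbb E\langle\rho,w\rangle=\mathbb E\|w\|^2=J(N_F)$. Therefore

$$\mathbb E\|\tilde w-w\|^2=o(\log n/m). \tag{19}$$

*Weakening a vertex.* Put $\theta=\sqrt{\log m/\Gamma}\in[\frac14,\frac12]$, $\zeta=\max|z|$ and $\xi_i=\zeta|w_i|=o(1)$. For $u\in U$, define $\mathbb P^u$ by modifying a sample from the model as follows. Independently for each channel $i$ and each $j\in F$, with probability $\xi_i$, redraw the template entry at $\{u,j\}$ together with its true background partner. Draw this pair from the density $1-\theta\operatorname{sgn}(w_i)z/\zeta$.

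Given $\rho$, $\pi^*$ and the matched entries inside $F$, the pairs at $\{u,j\}$, $j\in F$, now have correlation

$$(1-\xi_i)\rho_i-\theta w_i=\rho_i-(\theta+o(1))w_i.$$

*The change is undetectable.* Keep this conditioning, and assume (18). Under the original law $\mathbb P$, the ratios $R_u=d\mathbb P^u/d\mathbb P$, $u\in U$, are independent and identically distributed with mean one. Under $\mathbb P^u$, $\log R_u$ has variance $O(\log n)$ and mean

$$(1+o(1))\theta^2m\|w\|^2/2\le(1-\varepsilon/2+o(1))\log m.$$

So $R_u'=R_u\mathbf 1\{R_u\le m^{1-\varepsilon/4}\}$ has $\mathbb P$-mean $1-o(1)$. The average of the $R_u'$ has variance at most $m^{1-\varepsilon/4}/|U|=o(1)$. Thus the average of the $R_u$ tends to one in $L^1$, and

$$\Bigl\|\mathbb P-|U|^{-1}\sum_{u\in U}\mathbb P^u\Bigr\|_{\mathrm{TV}}=o(1). \tag{20}$$

*The weakened vertex cannot be matched.* Work under $\mathbb P^u$. Reveal $\pi^*$ on $[m]\setminus\{u\}$, and condition on the matched entries of all pairs avoiding $u$. Then $\pi^*(u)$ is uniform on $n-m+1$ vertices. Let $\mathcal L_v$ be the density of the remaining entries relative to $Q$, given $\pi^*(u)=v$. For every estimator,

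$$\mathbb P^u\bigl(\hat\pi(u)=\pi^*(u)\bigr)\le\mathbb P^u\bigl(\mathcal L_{\pi^*(u)}>n^{1-\varepsilon/4}\bigr)+\frac{n^{1-\varepsilon/4}}{n-m+1}. \tag{21}$$

Reveal the modified products $z_{ij}=z_i^{\pi^*}(\{u,j\})$ one at a time. Let $\hat\rho_{ij}$ be the conditional mean of $\rho_i$ just before $z_{ij}$ is revealed. Then $\mathcal L_{\pi^*(u)}=\prod_{i,j}(1+r_{ij}z_{ij})$, where

$$r_{ij}=(1-\xi_i)\hat\rho_{ij}-\theta w_i\quad(j\in F),\qquad r_{ij}=\hat\rho_{ij}\quad(j\in U\setminus\{u\}).$$

The modified data are a function of the original data, $\pi^*$ and independent randomness. By the tower property, $\hat\rho_{ij}-w_i$ is a conditional expectation of $\tilde w_i-w_i$. Eq. (19), with $\xi_i=o(1)$ and $|U|=o(m)$, now gives

$$\mathbb E\sum_{i,j}\bigl(r_{ij}-(1-\theta)w_i\bigr)^2=o(\log n).$$

The difference $\log\mathcal L_{\pi^*(u)}-\sum_{i,j}\phi(r_{ij})$ is a sum of martingale differences, with variance $O(\mathbb E\sum r_{ij}^2)=O(\log n)$. By (18), whp

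$$\log\mathcal L_{\pi^*(u)}\le(1-\theta)^2m\|w\|^2/2+o(\log n)\le(1-\varepsilon/2+o(1))\log n.$$

As $m\le n/2$, the right side of (21) is $o(1)$, uniformly in $u$. Together with (20), this proves part 4. ∎

### A.8 Proof of Eq. (7) and the corollaries

By convexity, $\Delta/(m-1)$ lies between the slopes of $\Phi$ on $[(1-\eta)N,N]$ and on $[N,(1+\eta)N]$, for each fixed $\eta>0$. So it suffices to estimate $\Phi(t)$ for $t/N$ in a fixed neighborhood of one.

*Eq. (7).* We have $L_t-1=\sum_{j\ge1}\mu(r^j)e_j$, where $e_j$ is the $j$th elementary symmetric polynomial in $z_1,\dots,z_t$. Under $Q$ these are orthogonal, with $\|e_j\|_2^2=\binom tj$.

We use hypercontractivity [14, Chapter 10]: a polynomial $f$ of degree $j$ in independent variables, whose atoms all have probability at least $\kappa^2$, satisfies $\|f\|_4\le C^j\|f\|_2$. Since $|\mu(r^j)|\le\varrho^{j-2}\mu(r^2)$ and $m\varrho\to0$, the terms with $j\ge3$ have total $L^4$ norm $o(t\mu(r^2))$. Thus $\|L_t-1\|_4=O(\|L_t-1\|_2)=o(1)$.

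For $u\ge0$ we have $|u\log u-(u-1)-(u-1)^2/2|\le|u-1|^3$. It follows that

$$\Phi(t)\sim\frac c2\|L_t-1\|_2^2\sim\frac{tS_1^2}{2c}+\frac{t^2S_2^2}{4c},$$

which gives (7).

*Corollary 1.* Adding noise scales $\varrho$ down, so recoverability is monotone in $\varrho$. It suffices to take $\varrho=(1\pm\varepsilon)\varrho_*$ with $\varepsilon$ small. Then $\varrho\to0$ in all three cases.

The inequality $L_t\ge\mu(\{\rho_i\})\ell_{\rho_i}$ and convexity of divergence give

$$dt\phi(\varrho)-d\log(2ec/d)\le\Phi(t)\le dt\phi(\varrho).$$

In case (a), this yields $I\sim dm^2\varrho^2/4$ and $\Delta\sim dm\varrho^2/2$. Theorem 1 gives the result.

In case (b), a noise channel contributes $\mathbb E_Q\log L_t\le0$. In an informative channel, use $L_t\le1+(d/c)\max\{\ell_\varrho,\ell_{-\varrho}\}$. Each of $\log\ell_{\pm\varrho}$ has mean at most $t\phi(\varrho)$ and standard deviation $O(\varrho\sqrt t)=o(\log(c/d))$. Hence

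$$\Phi(t)=\bigl(dt\varrho^2/2-\tau m\log n\bigr)_++o(m\log n).$$

The bracket is positive near $t=N$. So $I\sim dm^2\varrho^2/4-\tau m\log n$ and $\Delta\sim dm\varrho^2/2$, and Theorem 1 applies.

In case (c), $m\varrho\to0$ and $S_1=0$. By (7), $I\sim d^2m^4\varrho^4/(16c)$ and $\Delta\sim4I/m$. Since $\Gamma\le4\log n$, the threshold is $I=m\log n$. ∎

*Corollary 2.* The three types of background channel have edge densities $\frac12\mp(\frac12-p)(1-2q)$ and $\frac12$. Also $\varrho\le1-2q$. Above the stated threshold,

$$n^2(1-2q)^2\ge\frac{4n^2\log n}{dm}\gg\log n.$$

By Hoeffding's inequality, the edge counts therefore identify every type whp. For the converse, reveal the types to the estimator.

Given the types, discard the noise channels, which are independent of $\pi^*$, and complement the background in each negative channel. What remains is Definition 1.1 with $d$ channels, densities in $[p,1/2]$, and $\mu=\delta_\varrho$. Here $\Phi(t)=dt\phi(\varrho)$, and the result follows as in case (a). ∎
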